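# Importance sampling for nonlinear Gaussian inverse problems: nearly minimax error bounds in the intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) from the prior can require a number of samples that is exponential in the intrinsic dimension of a Bayesian inverse problem. We determine how much of this cost any algorithm can avoid when the observation is drawn from the model. We consider Gaussian priors, additive Gaussian noise and bounded test functions, and we count only evaluations of the forward map. The state and observation dimensions are arbitrary, and the forward map has squared Gaussian Sobolev seminorm of order $s\ge0$ at most $\tau$, where $\tau\ge 1$. For linear maps, this squared seminorm is the usual intrinsic dimension. With $N$ evaluations before the observation arrives and $M\le N$ afterwards, the minimax mean square error is
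$$\min\Big\{1,\ \frac{\tau}{\log N},\ \frac{\tau}{(\log N)^s\log(M+2)}\Big\}$$
up to a factor $(\log N)^{o(1)}$. For $s=1$, where $\tau$ bounds the trace of the mean Fisher information, this has two consequences at a small fixed accuracy. Every method that makes its evaluations before seeing the data needs $\exp(\tau^{1-o(1)})$ of them in the worst case, so IS from the prior has the optimal exponent among such methods. An importance sampler whose proposal depends on the data needs only $\exp(\tau^{1/2+o(1)})$ evaluations, and no method improves the exponent $1/2$. The lower bound rests on a recursive construction of a smooth map, with Dirichlet energy $K^{1+o(1)}$, from whose noisy value $K$ bits about a Gaussian vector can be recovered exactly with probability close to one.

## 1. Introduction

In many inverse problems the likelihood involves a forward map that is expensive to evaluate, such as the solution operator of a differential equation. The number of forward evaluations is then the natural measure of the cost of Bayesian inference. This paper asks how many are needed to compute a posterior expectation when both the state and the observation may have very large dimension.

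### 1.1. Motivation and background

Let $Y=h(X)+V$, where $X$ is the state, $h$ is the forward map and $V$ is noise. Standard IS draws $x^1,\dots,x^N$ from the prior and weights them by their likelihoods. The values $h(x^i)$ can be computed before $Y$ is known and reused for every data set. We call such evaluations *offline*. Precomputed surrogates and amortized simulation-based inference [7] also work offline. Markov chain Monte Carlo and adaptive IS choose their evaluations after seeing $Y$, and we call these evaluations *online*. Some methods use both kinds, by training an approximation offline and correcting it online [6, 9].

### 1.2. Impact of dimension

Importance weights can degenerate in high dimension [3]. Chatterjee and Diaconis [5] relate the required sample size to the exponential of the Kullback–Leibler divergence between target and proposal. For linear Gaussian models, Agapiou et al. [1] relate it to an *intrinsic dimension* $\tau$, the trace of the prior-preconditioned Fisher information; see also [21].

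González, Elvira and Míguez [11] proposed to average the error over observations generated by the model. They bound the mean square error of standard IS by a multiple of $K_2/N$, where $K_2$ is the second moment of their link function. They also exhibit models with fixed observation dimension in which $K_2$ is bounded, or polynomial in the state dimension.

When the observation dimension grows, $K_2$ can still be exponential. For $h(x)=x$ it equals $2^\tau$. This leaves open whether random observations allow any method to avoid the exponential dependence on $\tau$ for general nonlinear models.

### 1.3. Contributions

We answer this question for Gaussian priors and Gaussian noise. For each $s\ge0$ we use a squared Sobolev seminorm $\tau_s(h)$, which equals the intrinsic dimension of [1] when $h$ is linear. Theorem 3.2 gives the minimax error over all maps with $\tau_s(h)\le\tau$, in all dimensions, up to a factor $(\log N)^{o(1)}$. It covers every offline budget $N$ and online budget $M\le N$. At a small fixed accuracy, the worst-case costs as $\tau\to\infty$ are as follows.

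| Method | Logarithm of the number of evaluations |
|---|---|
| Standard IS | of order $\tau$ |
| Best offline method | $\tau^{1/\max\{1,s\}+o(1)}$ |
| Best method of any kind | $\tau^{1/(s+1)+o(1)}$ |

For $s\ge1$, seeing the observation before evaluating $h$ is therefore worth exactly one order of smoothness. The last row is attained by a self-normalized importance sampler. This gain depends on the observation being random, and Proposition 5.1 shows that it is unavailable for a fixed observation.

The upper bounds combine known devices: a random restriction of the state space [10], a polynomial surrogate [17] and an IS correction. The main new ingredient is in the lower bound. Proposition 3.1 constructs exponentially many cells in Gaussian space, together with a map of nearly linear energy whose noisy value identifies the cell of the state.

All costs count evaluations of $h$. We make no claim about arithmetic cost, and drawing from our proposal may take exponential time.

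### 1.4. Outline of the paper

Section 2 presents the model, two importance samplers and their error bounds. Section 3 states the minimax theorem. Section 4 treats special cases, and Section 5 compares the results with earlier work. Section 6 concludes. The proofs are in the appendices.

### 1.5. Summary of notation

- Measures and norms:
  - $\gamma$ is the standard Gaussian measure in the dimension given by the context.
  - $\varphi_v$ is the density of $\mathcal N(0,vI)$, and $\varphi=\varphi_1$.
  - $\nu(f)=\int f\,d\nu$, and $\mathrm{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.
  - $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the $L^2(\gamma)$ norm.
- Gaussian analysis (see [19, Chapter 11]):
  - $F=\sum_{k\ge0}F_k$ is the decomposition of a scalar or vector function by Hermite degree.
  - $S_s(F)=\sum_{k\ge0}(1+k)^s\|F_k\|^2$.
  - $P_tF(x)=\mathbb E F(e^{-t}x+\sqrt{1-e^{-2t}}\,W)$, with $W\sim\gamma$, is the Ornstein–Uhlenbeck semigroup. It satisfies $P_tF=\sum_k e^{-kt}F_k$.
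  - If $F$ is real and $|F|\le1$, then $P_tF$ is smooth and $t^{-1/2}$-Lipschitz.
  - Hypercontractivity states that $\sum_k u^k\|F_k\|^2\le\|F\|_{L^{1+u}(\gamma)}^2$ for real $F$ and $0\le u\le1$.
- The constants $c,C>0$ depend at most on $s$ and may change from line to line.

## 2. Importance samplers

### 2.1. Model

After linear changes of variables, a model with a Gaussian prior and nondegenerate additive Gaussian noise takes the form
$$Y=h(X)+V,\qquad X\sim\mathcal N(0,I_{d_x}),\qquad V\sim\mathcal N(0,I_{d_y}),$$
with $X$ and $V$ independent. We assume that $h$ is a Borel map in $L^2(\gamma)$. The density of $Y$, the link function of [11] and the posterior are
$$\eta(y)=\int\varphi(y-h(x))\,\gamma(dx),\qquad \ell_y(x)=\frac{\varphi(y-h(x))}{\eta(y)},\qquad \pi_y(dx)=\ell_y(x)\gamma(dx).$$
Test functions $f$ are Borel and satisfy $|f|\le1$.

For $s\ge0$ and integers $D\ge0$, define
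$$\tau_s(h)=\sum_{k\ge1}k^s\|h_k\|^2,\qquad e_D(h)=\sum_{k>D}\|h_k\|^2 .$$
We call $\tau_s(h)$ the *intrinsic dimension of order $s$*. In particular,
$$\tau_0(h)=\mathbb E|h(X)-\gamma(h)|^2,\qquad \tau_1(h)=\mathbb E|\nabla h(X)|^2 .$$
The second quantity is the trace of the Fisher information, averaged over the prior. Note that $\tau_0(h)\le\tau_s(h)$ and $e_D(h)\le(D+1)^{-s}\tau_s(h)$.

### 2.2. Algorithms

**Algorithm 1** (standard IS).

1. Offline: draw $x^1,\dots,x^N$ independently from $\gamma$ and evaluate $h$ at these points.
2. Given $Y=y$, return $\pi_y^N=\sum_iw^i\delta_{x^i}$, with normalized weights $w^i\propto\varphi(y-h(x^i))$.

The second sampler has two integer parameters, $n$ and $D$. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^n$. Let $\mathsf K$ be the reproducing kernel, in $L^2(\sigma)$, of the polynomials of degree at most $D$.

**Algorithm 2** (two-stage IS).

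1. Offline: draw $n$ independent prior samples and use them as the columns of a $d_x\times n$ matrix $G$.
2. Offline: draw $x^0\sim\gamma$ and $a^1,\dots,a^{N-1}\sim\sigma$ independently, and set
$$\tilde h(a)=h(x^0)+\frac1{N-1}\sum_{j=1}^{N-1}\big(h(Ga^j)-h(x^0)\big)\mathsf K(a,a^j).$$
3. Given $Y=y$, draw $\alpha^1,\dots,\alpha^M$ independently from $\nu_y(da)\propto\varphi(y-\tilde h(a))\sigma(da)$. Evaluate $h$ at $x^i=G\alpha^i$.
4. Return $\pi_y^{N,M}=\sum_iw^i\delta_{x^i}$, with normalized weights
$$w^i\propto\frac{\varphi(y-h(x^i))}{\varphi(y-\tilde h(\alpha^i))}.$$

For $M=0$, let $\pi_y^{N,0}$ be the law of $G\alpha$ with $\alpha\sim\nu_y$. Drawing from $\nu_y$, for example by rejection from $\sigma$, needs no evaluation of $h$. Algorithm 2 therefore makes $N$ offline and $M$ online evaluations. Neither algorithm depends on $f$.

### 2.3. Error bounds

The first lemma shows that, on average over the observation, IS divides the error of a surrogate by the logarithm of the sample size.

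**Lemma 2.1.** *Let $\mu$ be any prior and let $h,\tilde h$ be forward maps with $\mathcal E=\mu(|h-\tilde h|^2)<\infty$. Let $\pi_y$ and $\nu_y$ be their posteriors under standard Gaussian noise, put $\rho_y=d\pi_y/d\nu_y$, and let $Y$ be generated with $h$. Then*
$$\mathbb E(\nu_Y(f)-\pi_Y(f))^2\le\mathcal E,\qquad \mathbb E\,\pi_Y(\rho_Y>e^B)\le\frac{\mathcal E}{B}\quad(B\ge2).\tag{1}$$
*Self-normalized IS with $M\ge100$ draws from $\nu_Y$ estimates $\pi_Y(f)$ with mean square error at most $4M^{-1/4}+16\mathcal E/\log M$.*

*Proof.* See Appendix A.1. ∎

If $\tilde h$ is the constant $\gamma(h)$, then $\nu_y$ is the prior. Hence Algorithm 1 satisfies
$$\mathbb E(\pi_Y^N(f)-\pi_Y(f))^2\le4N^{-1/4}+\frac{16\,\tau_0(h)}{\log N},\qquad N\ge100.\tag{2}$$

The second lemma removes the state dimension. Consider the *reduced model* with prior $\sigma$ and forward map $a\mapsto h(Ga)$. Its observation density is $Z\eta$ and its posterior expectation of $f(Ga)$ is $\pi_y^G(f)$, where
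$$Z(y)=\int\ell_y(Ga)\,\sigma(da),\qquad \pi_y^G(f)=\frac1{Z(y)}\int(f\ell_y)(Ga)\,\sigma(da).$$

**Lemma 2.2.** *If $n\ge64$ and $Y\sim\eta$ is independent of $G$, then*
$$\mathbb E|Z(Y)-1|+\mathbb E|\pi_Y^G(f)-\pi_Y(f)|\le C(1+\tau_0(h))\,n^{-1/6}.$$

*Proof.* See Appendix A.2. ∎

**Theorem 2.3.** *Let $n\ge64$, $D\ge0$, $N\ge2$ and $M\ge100$, and put*
$$\mathcal E_*=e_D(h)+\frac{(n+1)^D\,\tau_0(h)}{N}.$$
*Then, with an absolute constant $C$,*
$$\mathbb E(\pi_Y^{N,0}(f)-\pi_Y(f))^2\le C\Big[\mathcal E_*+\frac{1+\tau_0(h)}{n^{1/6}}\Big],\tag{3}$$
$$\mathbb E(\pi_Y^{N,M}(f)-\pi_Y(f))^2\le C\Big[\frac{\mathcal E_*}{\log M}+\frac1{M^{1/4}}+\frac{1+\tau_0(h)}{n^{1/6}}\Big].\tag{4}$$

*Proof.* See Appendix A.3. ∎

## 3. Random observations and minimax errors

### 3.1. Admissible methods

Fix $d_x$, $d_y$ and $f$. An *$(N,M)$-method* is a measurable, possibly randomized procedure of the following form. It evaluates $h$ at up to $N$ points, receives $Y$, evaluates $h$ at up to $M$ further points, and returns a number $\hat\pi$. Each point may depend on everything the method has seen so far. The method knows $f$ and has unlimited computing power. Define
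$$\mathcal R_s(\tau;N,M)=\sup_{d_x,d_y}\ \sup_{|f|\le1}\ \inf_{(N,M)\text{-methods}}\ \sup_{\tau_s(h)\le\tau}\ \mathbb E\big(\hat\pi-\pi_Y(f)\big)^2 .$$
An online evaluation can always replace an offline one, so we restrict attention to $M\le N$.

### 3.2. Cells that can be read from a noisy observation

An offline method fails if the observation identifies one of exponentially many cells of the state space, and the answer depends on the behaviour of $h$ in that cell. The difficulty is to make the cell identifiable with a map of small intrinsic dimension.

Two direct constructions of about $e^K$ such cells have $\tau_1$ of order $K^2$. One reports the signs of $K$ coordinates through ramps so steep that, typically, no sign is misread. The other uses round cells and reports a codeword of length $K$, which must change across boundary layers of width $K^{-1/2}$. The next result reduces $K^2$ to $K^{1+o(1)}$.

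We say that two words in $\{0,1,*\}^q$ *conflict* if, in some position, one has $0$ and the other has $1$.

**Proposition 3.1.** *Let $\delta=10^{-3}$ and $\kappa=10^{-10}$. For integers $b\ge8$ and $L\ge1$, put $n=b^L$ and $t=\kappa^{L+1}/n$. There exist an integer $q\le3n$, a set $\mathcal J\subset\{0,1,*\}^q$ of pairwise conflicting labels, disjoint Borel sets $A_j\subset\mathbb R^n$ for $j\in\mathcal J$, and a smooth map $r:\mathbb R^n\to[0,1]^q$ with the following properties, where $\Phi_j=P_t\mathbf 1_{A_j}$.*

1. *The cells are small: $\gamma(A_j)\le2^{-(b/4)^L}$. If $L=1$, there are at most $3^b$ of them.*
2. *The cells are stable: $\gamma(\max_j\Phi_j)\ge1-\delta$.*
3. *The label is readable: if $\Phi_j(x)>3/4$, then $|r_i(x)-j_i|\le3/8$ whenever $j_i\ne*$.*
4. *For every $s\ge0$, $S_s(r)\le C^L\,b\,n^{\max\{1,s\}}$.*

*Proof.* See Appendix B. ∎

Each level of the construction combines $b$ copies of the previous level. Copies that are near a cell boundary are erased, and the erasure pattern becomes part of the new label. The pattern is selected by the rounding method behind the "spherical cubes" of Kindler, O'Donnell, Rao and Wigderson [13], who built on work of Raz [20]. The new observation is that only the $b$ bits of this pattern must be reported at the new, finer scale. The rest of the label is already reported by smoother functions from earlier levels.

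### 3.3. Approximation errors

**Theorem 3.2.** *Let $s\ge0$, $\tau\ge1$, $N\ge16$ and $0\le M\le N$. Put*
$$\Lambda=\max\big\{\log N,\ (\log N)^s\log(M+2)\big\}.$$
*For the model of Section 2.1,*
$$c\min\Big\{1,\ \frac\tau\Lambda\,e^{-C\sqrt{\log\log N}}\Big\}\ \le\ \mathcal R_s(\tau;N,M)\ \le\ \min\Big\{1,\ C\,\frac\tau\Lambda\,(\log\log N)^{s+1}\Big\}.\tag{5}$$
*When $M=N$, the sharper bounds*
$$c\min\Big\{1,\ \frac{\tau}{(\log N)^{s+1}}\Big\}\ \le\ \mathcal R_s(\tau;N,N)\ \le\ C\,\frac{\tau\,(\log\log N)^s}{(\log N)^{s+1}}\tag{6}$$
*hold. The constants depend only on $s$.*

*Apart from the trivial bound $1$, the upper bounds are attained by Algorithms 1 and 2. The lower bounds hold for bounded $C^\infty$ maps, with $f$ the sign of one coordinate, even if each evaluation also returns the Jacobian of $h$. They use dimensions $d_x,d_y\le e^{C\sqrt{\log\log N}}\log N$ in (5) and $d_x,d_y\le C\log N$ in (6).*

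*Proof.* See Appendices C and D. ∎

Solving these inequalities for $N$ gives the sample complexity.

**Corollary 3.3.** *For each $s\ge0$ there is $\varepsilon_s>0$ with the following property. Let $\tau\ge1$, $0<\varepsilon\le\varepsilon_s$ and $T=\tau/\varepsilon^2$. Let $N^{\rm off}$ be the least $N$ with $\mathcal R_s(\tau;N,0)\le\varepsilon^2$, and $N^{\rm on}$ the least $N$ with $\mathcal R_s(\tau;N,N)\le\varepsilon^2$. As $T\to\infty$,*
$$\log N^{\rm off}=T^{1/\max\{1,s\}+o(1)},\qquad c\,T^{\frac1{s+1}}\le\log N^{\rm on}\le C\,T^{\frac1{s+1}}(\log T)^{\frac s{s+1}}.$$

**Remark 1.** The rates are logarithmic in $N$ because they are uniform over all dimensions. For a single model with $K_2=\mathbb E\|\ell_Y\|^2<\infty$, the bound of order $K_2/N$ in [11] becomes informative once $N$ exceeds $K_2$. Theorem 3.2 describes the budget needed to reach a given accuracy over the whole class.

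## 4. Special cases

### 4.1. Finite mean Fisher information

Take $s=1$, so that the only assumption is $\mathbb E|\nabla h(X)|^2\le\tau$, and fix a small accuracy. By (2), standard IS succeeds with $e^{O(\tau)}$ samples. By Corollary 3.3, every offline method needs $\exp(\tau^{1-o(1)})$ evaluations for some $h$. This applies to every choice of data-independent proposal, design points, weights or regression method.

Algorithm 2 needs only $\exp(O(\sqrt{\tau\log\tau}))$ evaluations, and no method succeeds on the whole class with $\exp(o(\sqrt\tau))$. Between these extremes, (5) places the boundary of the achievable budgets at
$$\log N\cdot\log(M+2)=\tau^{1+o(1)}.$$
For example, an online budget that is polynomial in $\tau$ still requires $\exp(\tau^{1-o(1)})$ offline evaluations.

### 4.2. Forward maps with finite variance

Take $s=0$. This class contains the bounded observation functions considered in [11], with $\tau_0(h)\le\sup_x|h(x)|^2$. By (2) and (6), the minimax error is of exact order $\min\{1,\tau/\log N\}$ for every $M\le N$. Standard IS is therefore minimax optimal on this class up to an absolute constant, even among online methods.

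### 4.3. Linear and nearly polynomial models

For $h(x)=Ax$ we have $\tau_s(h)=|A|^2$ for every $s$, which is the intrinsic dimension of [1].

Standard IS gains nothing from this smoothness. Let $h(x)=x$ in dimension $d=\tau$, and let $f_j(x)=\operatorname{sign}(x_j)$. Since $X_j$ and $Y_j$ have correlation $2^{-1/2}$, we have $\mathbb E[\operatorname{sign}(Y_j)\pi_Y(f_j)]=1/2$. The samples are independent of $Y$ and the weights form a probability vector, so
$$\frac1d\sum_j\mathbb E[\operatorname{sign}(Y_j)\pi_Y^N(f_j)]\le\mathbb E\max_{i\le N}\frac1d\sum_j\operatorname{sign}(Y_j)f_j(x^i)\le\sqrt{\frac{2\log N}d}.$$
A mean absolute error of at most $1/4$ for every $j$ therefore requires $N\ge e^{\tau/32}$.

Algorithm 2 has polynomial cost on a larger class. Fix $D$ and $\varepsilon$, and suppose that $\tau_0(h)\le\tau$ and $e_D(h)=O(\log\tau)$ as $\tau\to\infty$. In (4), take $n$ of order $(\tau/\varepsilon^2)^6$, $N=\lceil\tau(n+1)^D\rceil$, and $\log M$ of order $\varepsilon^{-2}\log\tau$. With suitable constants the mean square error is at most $\varepsilon^2$. Both budgets are polynomial in $\tau$, whatever the values of $d_x$ and $d_y$.

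## 5. Comparison with some existing results

### 5.1. Fixed observations

The lower bounds in [5, 21] concern IS with a given proposal. They do not exclude a better proposal or a different estimator, whereas Theorem 3.2 applies to all methods.

The upper bounds in Theorem 3.2 require the averaging over $Y$ advocated in [11]. If the observation is fixed before $h$ is chosen, neither smoothness nor online evaluation helps.

**Proposition 5.1.** *Let $s\ge0$, $N\ge2$, $d_x=1$ and $f=\operatorname{sign}$. Fix $y\in\mathbb R^{d_y}$ with $|y|^2\ge C\log N$. Every method that knows $y$ and makes at most $N$ evaluations has $\mathbb E(\hat\pi-\pi_y(f))^2\ge1/2$ for some smooth $h$ with $\tau_s(h)\le1$.*

*Proof.* See Appendix E. ∎

A typical observation has $|Y|^2$ at least of order $d_y$. The worst-case cost at such a fixed value is therefore exponential in $d_y$, even for $\tau=1$.

### 5.2. Surrogates and amortized inference

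Posterior errors caused by approximate forward maps are bounded in [16, 17]. Cui and Zahm [8] control data-averaged posterior divergences through the mean Fisher information. Corrections of an approximate posterior by exact likelihood evaluations appear in [6, 9]. Lemma 2.1 combines a data-averaged divergence bound with the truncation argument of [5].

The restriction $a\mapsto F(Ga)$ was introduced by Ghazi, Kamath and Raghavendra [10] to preserve correlations of low-degree polynomials. Lemma 2.2 applies it to the link function. Recent guarantees for amortized inference, such as [15], exploit low-dimensional summary statistics. Theorem 3.2 assumes no such structure. To our knowledge, the trade-off (5) between offline and online evaluations is new.

### 5.3. Stable partitions and adaptive measurements

Partitions into exponentially many noise-stable cells are known [4, 13], and the first level of our construction is of this kind. Its rounding step is correlated sampling [12, 14]. Naor and Regev [18] use a different recursion, with a similar loss $e^{O(\sqrt{\log n})}$, to construct lattice tiles of small surface area. The additional content of Proposition 3.1 is the low-energy map in parts 3 and 4. Our treatment of online evaluations uses a divergence argument of the kind familiar from adaptive sensing [2].

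## 6. Conclusions

For Gaussian priors and noise, and observations drawn from the model, we have found the worst-case number of forward evaluations needed on Sobolev classes of every order, at the level of the exponent of $\tau$ in its logarithm. When only the mean Fisher information is controlled, IS from the prior already has the best exponent available offline. A data-dependent proposal halves that exponent, and no method reduces it further.

Three questions remain. The factors $(\log N)^{o(1)}$ in (5) and (6) are not determined. The hard maps are constructed for the purpose, so particular physical models may be much easier. Finally, it would be useful to know when the proposal in Algorithm 2 can be sampled efficiently.

## Appendix A. Proofs for Section 2

### A.1. Proof of Lemma 2.1

The Kullback–Leibler divergence between the joint laws of state and observation under $h$ and under $\tilde h$ is $\mathcal E/2$. By the chain rule, $\mathbb E\,\mathrm{KL}(\pi_Y\|\nu_Y)\le\mathcal E/2$. Pinsker's inequality gives the first bound in (1). The second follows from
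$$\mathrm{KL}(\pi_y\|\nu_y)=\nu_y(\rho_y\log\rho_y-\rho_y+1)\ge(B-1)\,\pi_y(\rho_y>e^B),$$
where we used that the integrand is nonnegative.

Fix $y$, drop it from the notation, and let $\nu^M$ be the empirical measure of the draws. The estimator $\hat\pi=\nu^M(\rho f)/\nu^M(\rho)$ satisfies
$$|\hat\pi-\pi(f)|\le|\nu^M(\rho f)-\nu(\rho f)|+|\nu^M(\rho)-1|.$$
Split $\rho$ at the level $\sqrt M$. Since $\nu(\rho^2\mathbf 1_{\{\rho\le\sqrt M\}})\le\sqrt M$, each term on the right has mean at most $M^{-1/4}+2\pi(\rho>\sqrt M)$. The squared error is at most twice the absolute error. Average over $Y$ and apply (1) with $B=\frac12\log M$. ∎

### A.2. Proof of Lemma 2.2

Put $B=n^{1/6}\ge2$. Fix $y$ and let $F=f\ell_y\mathbf 1_{\{\ell_y\le e^B\}}$. Then $\gamma(|F|)\le1$ and $|F|\le e^B$. Hence $\|F\|^2\le e^B$, and hypercontractivity gives $\sum_kB^{-k}\|F_k\|^2\le e^2$.

For unit vectors $a,a'$, the vectors $Ga$ and $Ga'$ are standard Gaussian with correlation $u=\langle a,a'\rangle$. Therefore
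$$\big|\operatorname{Cov}(F(Ga),F(Ga'))\big|\le\sum_{k\ge1}|u|^k\|F_k\|^2\le e^2B|u|+e^B\mathbf 1_{\{|u|>1/B\}}.$$
Under $\sigma\otimes\sigma$ we have $\mathbb E|u|\le n^{-1/2}$ and $\mathbb P(|u|>1/B)\le2e^{-n/(2B^2)}$. It follows that
$$\operatorname{Var}\int F(Ga)\,\sigma(da)\le e^2B^{-2}+2e^{B-B^4/2}\le CB^{-2}.$$
The discarded part of $f\ell_y$ adds at most $2\pi_y(\ell_y>e^B)$ to the mean absolute error. By (1) with constant $\tilde h$, this has mean at most $2\tau_0(h)/B$. Thus
$$\mathbb E|Z(Y)\pi_Y^G(f)-\pi_Y(f)|\le C(1+\tau_0(h))/B.$$
The case $f=1$ bounds $\mathbb E|Z(Y)-1|$. To conclude, use
$$|\pi_y^G(f)-\pi_y(f)|\le|Z(y)\pi_y^G(f)-\pi_y(f)|+|Z(y)-1|.\qquad∎$$

### A.3. Proof of Theorem 2.3

Let $R\le(n+1)^D$ be the dimension of the polynomial space. By rotation invariance, $\int\mathsf K(a,a')^2\sigma(da)=\mathsf K(a',a')=R$ for every $a'$.

Given $G$ and $x^0$, the mean of $\tilde h$ is the orthogonal projection of $h(G\,\cdot)$ onto this space. Its integrated variance is at most
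$$\frac R{N-1}\int|h(Ga)-h(x^0)|^2\sigma(da).$$
The function $a\mapsto\sum_{k\le D}h_k(Ga)$ is a polynomial of degree at most $D$, and $Ga\sim\gamma$ for each $a$. Averaging over $G$ and $x^0$ gives
$$\mathbb E\int|h(Ga)-\tilde h(a)|^2\sigma(da)\le e_D(h)+\frac{2R\,\tau_0(h)}{N-1}\le4\mathcal E_*.\tag{7}$$

Condition on the offline stage, and let $\psi(y)\le4$ be the conditional mean of $(\pi_y^{N,M}(f)-\pi_y^G(f))^2$. Then
$$\int\psi\,\eta\,dy\le\int\psi\,Z\eta\,dy+4\int|Z-1|\,\eta\,dy.$$
The first term on the right is the mean square error within the reduced model. Lemma 2.1 and (7) bound its expectation, both for $M=0$ and for $M\ge100$. Lemma 2.2 bounds the expectation of the second term. Finally,
$$(\pi_y^{N,M}(f)-\pi_y(f))^2\le2(\pi_y^{N,M}(f)-\pi_y^G(f))^2+4|\pi_y^G(f)-\pi_y(f)|,$$
and a second use of Lemma 2.2 gives (3) and (4). ∎

## Appendix B. Proof of Proposition 3.1

### B.1. Correlated sampling

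Let $(p_x)$ be a measurable family of laws on a finite set $\mathcal W$. Draw independent pairs $(w^l,U^l)$ uniformly from $\mathcal W\times(0,1)$. Define $\mathsf W(x)=w^l$ for the first $l$ such that $U^l<p_x(w^l)$.

Almost surely, $\mathsf W$ is defined for all $x$, is measurable, and satisfies $p_x(\mathsf W(x))>0$. For each $x$, the word $\mathsf W(x)$ has law $p_x$. The words $\mathsf W(x)$ and $\mathsf W(x')$ agree if the first pair accepted for either point is accepted for both. Hence
$$\mathbb P(\mathsf W(x)\ne\mathsf W(x'))\le2\,\mathrm{TV}(p_x,p_{x'})\le2\Big(2-2\sum_w\sqrt{p_x(w)p_{x'}(w)}\Big)^{1/2}.\tag{8}$$

### B.2. The induction hypothesis

Put $t_l=\kappa^{l+1}b^{-l}$. For $l=0,\dots,L$ we construct pairwise conflicting labels, cells and a map on $\mathbb R^{b^l}$. With $\Phi_j=P_{t_l}\mathbf 1_{A_j}$, they will satisfy:

(a) $\gamma(A_j)\le2^{-(b/4)^l}$.

(b) $\gamma(\max_j\Phi_j)\ge1-\delta$.

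(c) Each coordinate $r_i$ was created at some level $k\le l$, and equals $P_\vartheta$ applied to an indicator, with $\vartheta\ge t_k$. If $\Phi_j(x)>3/4$ and $j_i\ne*$, then
$$|r_i(x)-j_i|\le\frac14+2\sum_{k<k'\le l}\sqrt{t_{k'}/t_k}.$$

At level $0$, take the labels $0$ and $1$, the cells $A_0=(-\infty,0]$ and $A_1=(0,\infty)$, and $r=\Phi_1$. Properties (a) and (c) are immediate. Property (b) holds because two standard Gaussians with correlation $e^{-\kappa}$ have different signs with probability $\arccos(e^{-\kappa})/\pi<\delta$.

### B.3. The induction step

Suppose that level $l$ has been constructed. Write $t=t_l$ and $t'=t_{l+1}=\kappa t/b$.

*A random label with an erasure symbol.* Set
$$\theta_j=2\pi(\Phi_j-\tfrac34)_+,\qquad \theta=\sum_j\theta_j,\qquad u_j=\sin\theta_j,\qquad u_\bot=\cos\theta.$$
Since $\sum_j\Phi_j\le1$, at most one $\theta_j$ is nonzero at any point, and $0\le\theta\le\pi/2$. Thus $u(x)$ is a nonnegative unit vector indexed by $\mathcal J\cup\{\bot\}$. The map $u$ is Lipschitz, and $|\nabla u|^2=|\nabla\theta|^2\le4\pi^2/t$ almost everywhere. Since $e^{-kt'}\ge1-kt'$,
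$$\gamma(\langle u,P_{t'}u\rangle)\ge1-t'\,\gamma(|\nabla u|^2)\ge1-4\pi^2\kappa/b.\tag{9}$$
Also, $\cos\theta\le\pi/2-\theta\le2\pi(1-\max_j\Phi_j)$. Property (b) then gives
$$\gamma(u_\bot^2)\le2\pi\delta.\tag{10}$$

*The new cells.* Write a point of $\mathbb R^{b^{l+1}}$ in blocks as $x=(x^1,\dots,x^b)$. Apply correlated sampling on $\mathcal W=(\mathcal J\cup\{\bot\})^b$ to
$$p_x(w)=\prod_{a=1}^bu_{w_a}(x^a)^2.$$
Call $w$ *admissible* if at most $b/2$ of its letters are $\bot$. The new cells are $A'_w=\{x:\mathsf W(x)=w\}$ for admissible $w$, and $\Phi'_w=P_{t'}\mathbf 1_{A'_w}$. By construction,
$$x\in A'_w\ \text{ and }\ w_a\ne\bot\quad\Longrightarrow\quad\Phi_{w_a}(x^a)>3/4.\tag{11}$$

*Property (b).* Let $X,X^*$ be standard Gaussian vectors with correlation $e^{-t'}$. Their pairs of blocks are independent. By (8), (9) and Jensen's inequality,
$$\mathbb P(\mathsf W(X)\ne\mathsf W(X^*))\le2\big(2-2(1-4\pi^2\kappa/b)^b\big)^{1/2}\le2\sqrt{8\pi^2\kappa}<\delta/2.$$
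Averaged over $X$ and the sampling randomness, the letters of $\mathsf W(X)$ are independent. By (10), the word is inadmissible with probability at most $2^b(2\pi\delta)^{b/2}<\delta/2$.

We can therefore fix a realization of $\mathsf W$ for which, with probability at least $1-\delta$, the words $\mathsf W(X)$ and $\mathsf W(X^*)$ are equal and admissible. This probability is $\sum_w\gamma(\mathbf 1_{A'_w}\Phi'_w)$, which is at most $\gamma(\max_w\Phi'_w)$.

*Property (a).* Put $H=(b/4)^l\ge1$. Markov's inequality gives $\gamma(\Phi_j>3/4)\le\frac43\,2^{-H}\le2^{-H/2}$. By (11), $\gamma(A'_w)\le2^{-Hb/4}$.

*The new labels and map.* Define
$$r'=P_{t'}\Big(r(x^1),\dots,r(x^b),\ \mathbf 1_{\{\mathsf W_1(x)\ne\bot\}},\dots,\mathbf 1_{\{\mathsf W_b(x)\ne\bot\}}\Big).$$
The label of $w$ is formed by concatenating its letters, with each $\bot$ replaced by a block of stars, and appending the $b$ bits $\mathbf 1_{\{w_a\ne\bot\}}$. Words with different erasure patterns conflict in the appended bits. Distinct words with the same pattern conflict within a block, by induction.

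*Property (c).* Suppose that $\Phi'_w(x)>3/4$, and let $X^*=e^{-t'}x+\sqrt{1-e^{-2t'}}\,W$ with $W\sim\gamma$. Then $X^*\in A'_w$ with probability greater than $3/4$. Each of the $b$ new coordinates of $r'(x)$ is therefore within $1/4$ of its bit.

Next, let $\zeta$ be a coordinate of $r$ created at level $k$, applied to a block $a$ with $w_a\ne\bot$. Suppose that the corresponding symbol $\beta$ of $w_a$ is not a star. On the event $\{X^*\in A'_w\}$, (11) and the induction hypothesis bound $|\zeta(X^*)-\beta|$ by the right side of (c).

The function $\zeta$ is $t_k^{-1/2}$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}\zeta(X^*)\le2t'/t_k$. By Chebyshev's inequality,
$$|\zeta(X^*)-P_{t'}\zeta(x)|\le2\sqrt{t'/t_k}$$
with probability at least $1/2$. The two events intersect, which proves the inequality in (c) at level $l+1$. The stated form of the coordinates follows from the semigroup property.

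### B.4. Conclusion

Parts 1–3 follow from (a)–(c), because the right side of (c) is less than $3/8$. At level $1$ there are at most $3^b$ words.

The final map has $b^L$ coordinates created at level $0$ and $b^{L-k+1}$ created at each level $k\ge1$. Their total is at most $3n$. For $0<t\le1$ and $\vartheta\ge t$,
$$S_s(P_\vartheta F)\le\sup_{k\ge 0}(1+k)^se^{-2kt}\,\|F\|^2\le Ct^{-s}\|F\|^2.\tag{12}$$
Consequently,
$$S_s(r)\le C\sum_{k=0}^Lb^{L-k+1}\kappa^{-s(k+1)}b^{sk}\le C^L\,b\,n^{\max\{1,s\}}.\qquad∎$$

## Appendix C. Proof of Theorem 3.2: upper bounds

Returning $0$ gives error at most $1$. Since $\tau\ge1$, we may assume that $N$ exceeds a constant depending on $s$.

Put $K=\log N$. By (2), Algorithm 1 has error at most $C\tau/K$. For Algorithm 2, take
$$n=\lceil K^{6(s+1)}\rceil,\qquad D=\Big\lfloor\frac K{2\log(n+1)}\Big\rfloor.$$
Then $(n+1)^D\le\sqrt N$, and
$$\mathcal E_*\le C\tau\Big(\frac{\log K}K\Big)^s,\qquad \frac{1+\tau_0(h)}{n^{1/6}}\le\frac{2\tau}{K^{s+1}}.$$

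If $K^{4(s+1)}\le M\le N$, then (4) bounds the error by $C\tau(\log K)^s/(K^s\log M)$. This includes the upper bound in (6).

If $M<K^{4(s+1)}$, then $\log(M+2)\le C\log K$. In that case we make no online evaluations, and (3) bounds the error by $C\tau(\log K)^{s+1}/(K^s\log(M+2))$.

Choosing the better of the two algorithms proves the upper bound in (5). ∎

## Appendix D. Proof of Theorem 3.2: lower bounds

The minimax error is nonincreasing in both budgets. Since $\tau\ge1$, it again suffices to treat large $N$. Terms $o(\cdot)$ refer to $N\to\infty$, uniformly in $M$ and $\tau$.

### D.1. Two facts about Sobolev norms

For functions of disjoint groups of variables, Hermite degrees add. Hence
$$S_s(F\otimes F')\le S_s(F)S_s(F'),\qquad S_s(F^1\otimes F^2\otimes F^3)\le3^s\sum_iS_s(F^i)\prod_{l\ne i}\|F^l\|^2.\tag{13}$$

Next, let $F:\mathbb R\to\mathbb R$ be smooth, with support of Gaussian measure at most $p$. Suppose that $|F^{(j)}|\le C_jA^j$ for all $j\ge0$, where $A\ge1$ and the $C_j$ are absolute constants. Then
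$$S_s(F)\le CpA^{2s}.\tag{14}$$
For integer $s$, this follows from $\|F^{(j)}\|^2=\sum_kk(k-1)\cdots(k-j+1)\|F_k\|^2$. Hölder's inequality gives the remaining values of $s$.

### D.2. A random forward map

Put
$$H_1=\lceil10\log N\rceil,\qquad \lambda=\log H_1,\qquad H_2=\lceil10\log(M+2)+\lambda^2\rceil,\qquad L=\lceil\sqrt\lambda\rceil.$$
For large $N$ we have $\lambda^2\le H_1$ and $\lambda^2\le H_2\le2H_1$.

We use Proposition 3.1 twice.

- With $L$ levels and $b=\lceil8H_1^{1/L}\rceil\le9e^L$, it gives functions $\Phi=(\Phi_j)$ and $r$ on $\mathbb R^{n_1}$, where $n_1\le9^LH_1$. The cells have measure at most $e^{-H_1}$.
- With one level and $b=8H_2$, it gives functions $\Psi=(\Psi_i)$ on $\mathbb R^{8H_2}$. There are at most $3^{8H_2}$ cells, each of measure at most $e^{-H_2}$.

By part 4 of the proposition and (12),
$$S_s(r)\le e^{CL}H_1^{\max\{1,s\}},\qquad S_s(\Phi)\le e^{CL}H_1^s,\qquad S_s(\Psi)\le CH_2^s.\tag{15}$$
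The entries of $\Phi$ are nonnegative and sum to at most one. Thus $|\Phi|\le1$ and $\langle v,\Phi\rangle^2\le\sum_jv_j^2\Phi_j$ for every vector $v$. The same holds for $\Psi$, so
$$\gamma(\Phi\Phi^\top)\preceq e^{-H_1}I,\qquad\gamma(\Psi\Psi^\top)\preceq e^{-H_2}I.\tag{16}$$

Let $p\in[H_1^{-s-2},1/10]$, to be chosen below. Every quantity of the form $H_1^Ce^{-c\lambda^2}$ is then $o(p)$.

Choose $a>1$ with $\gamma(|x_0|>a)=p$. By rescaling a fixed smooth step, construct an odd function $\chi:\mathbb R\to[-1,1]$ that is nonnegative on $[0,\infty)$, vanishes on $[-a,a]$, and equals $\operatorname{sign}(x_0)$ for $|x_0|\ge a+1/(200a)$. The standard Gaussian tail bounds give $\varphi(a)\le ap$ and $a^2\le C\lambda$. Using (14), we obtain
$$\gamma(|\chi|=1)\ge0.99p,\qquad\|\chi\|^2\le p,\qquad S_s(\chi)+S_s(|\chi|)\le Cp\lambda^s.\tag{17}$$

The state is $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^{n_1}\times\mathbb R^{8H_2}$, and the test function is $f(x)=\operatorname{sign}(x_0)$. Define
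$$\xi(x)=\chi(x_0)\,\Phi(x')\otimes\Psi(x''),\qquad h_\Gamma(x)=\big(\lambda|\chi(x_0)|,\ \ \lambda|\chi(x_0)|\,r(x'),\ \ \Gamma\xi(x)\big).$$
Here $\Gamma$ has independent standard Gaussian entries and $m=C_0H_2$ rows, where $C_0$ is a large absolute integer. It is independent of $X$, of $V$ and of the random seed of the method.

Each $h_\Gamma$ is bounded and smooth, and $d_x,d_y\le e^{CL}H_1$. Write $Y^\circ$ for the first two blocks of the observation and $Y^\bullet$ for the last.

### D.3. The intrinsic dimension

For each row $g$ of $\Gamma$, the ratio $S_s(\langle g,\xi\rangle)/S_s(\xi)$ is a convex combination of squares of standard Gaussians. By Jensen's inequality, the exponential of one quarter of this ratio has mean at most $\sqrt2$. The rows are independent, so
$$\mathbb P\big(S_s(\Gamma\xi)>6m\,S_s(\xi)\big)\le2^{m/2}e^{-3m/2}=o(p).$$
Outside this event, (13), (15) and (17) give
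$$\tau_s(h_\Gamma)\le\lambda^2S_s(|\chi|)\big(1+S_s(r)\big)+6m\,S_s(\xi)\le p\,e^{CL}\big(H_1^{\max\{1,s\}}+H_2H_1^s\big)\le p\,e^{C_1L}\Lambda.\tag{18}$$
Here powers of $\lambda\le L^2$ have been absorbed into the exponential, and $C_1$ depends only on $s$.

Now choose
$$p=\min\{1/10,\ \tau e^{-C_1L}/\Lambda\}.$$
Since $\tau\ge1$, $\Lambda\le H_1^{s+1}$ and $e^{C_1L}=H_1^{o(1)}$, this value is at least $H_1^{-s-2}$ for large $N$. We conclude that
$$\mathbb P(\tau_s(h_\Gamma)>\tau)=o(p).\tag{19}$$

### D.4. The posterior is informative about the sign

We define a guess $\hat f\in\{-1,0,1\}$ from $Y$ and $\Gamma$.

1. If the first coordinate of $Y$ is at most $\lambda/2$, return $0$.
2. Divide the second block by $\lambda$ and round each entry to the nearer of $0$ and $1$. Find a label $j$ whose non-star symbols agree with the result. There is at most one, because labels conflict. Return $0$ if there is none.
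3. Among the columns $\Gamma_{(j,i)}$, choose one that maximizes $|\langle Y^\bullet,\Gamma_{(j,i)}\rangle|$. Return the sign of that inner product.

By part 2 of Proposition 3.1, Markov's inequality and (17), the following event has probability at least $0.99(1-8\delta)p$:
$$|\chi(X_0)|=1,\qquad\Phi_j(X')>\tfrac34\ \text{for some }j,\qquad\Psi_{i_*}(X'')>\tfrac34\ \text{for some }i_*.$$
Condition on a value of $X$ in this event.

All noise coordinates in $Y^\circ$ are smaller than $\lambda/8$ in absolute value, except with probability at most $2(1+3n_1)e^{-\lambda^2/128}=o(1)$. When they are, step 1 does not stop, and step 2 recovers $j$ by part 3 of the proposition.

For each $i$, the variable $\langle Y^\bullet,\Gamma_{(j,i)}\rangle$ is a sum of $m$ independent products of centred Gaussians with variances at most $2$. Each product has mean $\xi_{(j,i)}$. By Bernstein's inequality, the average differs from $\xi_{(j,i)}$ by more than $1/8$ with probability at most $2e^{-c_0m}$, where $c_0$ is absolute. For large $C_0$, a union bound over the at most $3^{8H_2}$ indices shows that, with probability $1-o(1)$, no such deviation occurs.

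We have $|\xi_{(j,i_*)}|>9/16$, while $|\xi_{(j,i)}|<1/4$ for $i\ne i_*$. Step 3 then returns $\operatorname{sign}(X_0)$. Thus, for large $N$,
$$\mathbb P(\hat f=f(X))\ge0.9p,\qquad\mathbb P(\hat f\ne0)\le p+e^{-\lambda^2/8}\le1.01p.$$
Since $\pi_Y(f)=\mathbb E[f(X)\mid Y,\Gamma]$, it follows that
$$\mathbb E\,\pi_Y(f)^2\ge\mathbb E\big[2\hat ff(X)-\hat f^2\big]=4\,\mathbb P(\hat f=f(X))-3\,\mathbb P(\hat f\ne0)\ge p/2.\tag{20}$$

### D.5. No method is correlated with the sign

Fix an $(N,M)$-method. Clipping its output to $[-1,1]$ cannot increase the error, so assume that $|\hat\pi|\le1$. We show that
$$\mathbb E[\hat\pi f(X)]=o(p).\tag{21}$$

*Reduction to linear measurements.* The first two blocks of $h_\Gamma$ are known functions. The value and the Jacobian of the third block at a point are determined by $d_x+1$ vectors of the form $\Gamma v$. We may therefore suppose that the method makes $N'=N(d_x+1)$ offline and $M'=M(d_x+1)$ online measurements $z_l=\Gamma v_l$, in adaptively chosen directions.

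By the Gram–Schmidt process, we may take the directions to be orthonormal, and add arbitrary ones if too few are used. There is room for them: by parts 1 and 2 of Proposition 3.1, $\xi$ has at least $(1-\delta)^2e^{H_1+H_2}$ coordinates.

Writing $\xi=\xi(X)$, put
$$\omega_1^2=\sum_{l\le N'}\langle\xi,v_l\rangle^2,\qquad\omega_2^2=\sum_{l>N'}\langle\xi,v_l\rangle^2,\qquad\omega^2=\omega_1^2+\omega_2^2,$$
$$w=\sum_l\langle\xi,v_l\rangle z_l,\qquad\beta=1+|\xi|^2\in[1,2].$$

*The law of the measurements.* Condition on $X$, $Y^\circ$ and the seed. The joint density of $Y^\bullet$ and the measurements is
$$\varphi_{\beta-\omega^2}(y-w)\prod_l\varphi(z_l).\tag{22}$$
For fixed directions this is Gaussian conditioning. For adaptive directions, each direction is determined by earlier answers. Each successive conditional density is then the same as if the directions used so far had been fixed in advance, so their product is again (22).

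Let $\mathbb Q$ be the law obtained by replacing (22) with $\varphi_\beta(y)\prod_l\varphi(z_l)$. The law $\mathbb Q$ is invariant under changing the sign of $X_0$ while keeping fixed everything the method sees. Hence $\mathbb E_{\mathbb Q}[\hat\pi f(X)]=0$.

*The directions nearly miss $\xi$ under $\mathbb Q$.* The offline directions are independent of $X$. By (16),
$$\mathbb E_{\mathbb Q}\,\omega_1^2\le N'e^{-H_1}.$$
The online directions depend on $X''$ only through the variance $\beta$ of $Y^\bullet$. For all $\beta\in[1,2]$,
$$\varphi_\beta\le\bar\varphi:=\sqrt e\sum_{i=1}^m\varphi_{1+i/m},\qquad\int\bar\varphi\le2m,$$
because $\varphi_\beta\le(\beta'/\beta)^{m/2}\varphi_{\beta'}$ whenever $\beta\le\beta'$. Replace the density of $Y^\bullet$ by $\bar\varphi$ and integrate over $X''$ first. By (16), $\mathbb E[\xi\xi^\top\mid X_0,X']\preceq e^{-H_2}I$. Therefore
$$\mathbb E_{\mathbb Q}\,\omega_2^2\le2mM'e^{-H_2}.$$

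*The two laws are close.* Let $z^{(1)}$ and $z^{(2)}$ collect the offline and online answers. We have $\beta-\omega^2\ge1$, $\omega\le1$ and $|w|\le\omega_1|z^{(1)}|+\omega_2|z^{(2)}|$. Hence
$$\log\frac{\varphi_\beta(y)}{\varphi_{\beta-\omega^2}(y-w)}\le\frac{\omega^2|y|^2}2+|y||w|+\frac{|w|^2}2\le2\sum_{i=1}^2\omega_i\big(|y|^2+|z^{(i)}|^2\big).$$
By the Cauchy–Schwarz inequality,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le Cm(N'+1)\sqrt{N'e^{-H_1}}+Cm(M'+1)\sqrt{mM'e^{-H_2}}.$$
Now $N\le e^{H_1/10}$, $M+2\le e^{H_2/10}$, and $m,d_x\le H_1^2$ for large $N$. The right side is therefore at most $H_1^Ce^{-\lambda^2/3}$. Pinsker's inequality proves (21).

### D.6. Conclusion

The output $\hat\pi$ is a function of $Y$, $\Gamma$ and the seed, so $\mathbb E[\hat\pi\,\pi_Y(f)]=\mathbb E[\hat\pi f(X)]$. By (20) and (21),
$$\mathbb E(\hat\pi-\pi_Y(f))^2\ge\mathbb E\,\pi_Y(f)^2-2\,\mathbb E[\hat\pi f(X)]\ge p/2-o(p).$$
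The squared error is at most $4$, so the event in (19) contributes only $o(p)$. Some realization of $\Gamma$ therefore has $\tau_s(h_\Gamma)\le\tau$ and mean square error at least $p/4$. This proves the lower bound in (5).

For (6), take $M=N$, delete the variable $x'$ and the second block of $h_\Gamma$, and set $\Phi=1$. Then $d_x,d_y\le C\log N$. In place of (18) we get
$$\tau_s(h_\Gamma)\le Cp\big(\lambda^{s+2}+H_2^{s+1}\big)\le C_2\,p\,(\log N)^{s+1},$$
and we choose $p=\min\{1/10,\ \tau/(C_2(\log N)^{s+1})\}$.

Section D.4 applies with step 2 omitted. In Section D.5, treat all $2N$ evaluations as online, so that $N'=0$ and $M'=2N(d_x+1)$. The vector $\xi$ has at least $(1-\delta)e^{H_2}>M'$ coordinates, and the remaining estimates change only by constant factors. The error is again at least $p/4$. ∎

## Appendix E. Proof of Proposition 5.1

Put $a=|y|/2$ and $Q=10N$. Divide $[a,a+1]$ into $Q$ equal intervals, and consider these together with their mirror images. For each such interval $I$, let $h_I=y\,\psi_I$. Here $\psi_I$ is a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside $I$ and equal to $1$ on its middle third.

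By (14),
$$\tau_s(h_I)\le C|y|^2Q^{2s}e^{-|y|^2/8}.$$
At the observation $y$, the posterior odds of $I$ against its complement are at least $(3Q)^{-1}\varphi(a+1)e^{|y|^2/2}$. If the constant in the hypothesis is large enough, then $\tau_s(h_I)\le1$ and these odds exceed $99$. Thus $\pi_y(f)$ is within $0.02$ of the sign of $I$.

Fix the seed and run the method on $h=0$. Its evaluation points meet at most $N$ of the $Q$ mirror pairs. For each remaining pair, the method returns the same answer on $h_I$ and on $h_{-I}$. Averaging over $I$ and the seed gives a mean square error of at least $0.9\times0.98^2>1/2$. ∎
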